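# LMI approximations for cones of positive semidefinite forms: a power lower bound outside Hilbert's cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cone of positive semidefinite forms of a given even degree has a description by linear matrix inequalities (LMI) only in the cases where Hilbert showed that it consists of sums of squares. In all other cases one has to approximate it, and the standard schemes need matrices whose order is a power of $1/\epsilon$ to reach accuracy $\epsilon$.

We prove that no scheme avoids this. Outside Hilbert's cases, every LMI approximation of accuracy $\epsilon$ has size at least $\epsilon^{-c}$ for all sufficiently small $\epsilon$, where $c>0$ is a small absolute constant. This includes ternary sextics and quaternary quartics. The same bound holds in every even degree $m\ge 6$ over every closed semialgebraic cone of dimension at least three, and for the corresponding cones of moments. It also holds for the separable matrices on $\mathbb C^p\otimes\mathbb C^q$ whenever $p,q\geq2$ and $pq>6$. The main tool is a regularity theorem for averages along a line of the functions in an arbitrary low-dimensional space.

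## 1 Introduction

Many optimization problems are conic programs over the cone $P_{n,m}(D)$ of forms of degree $m$ that are nonnegative on a cone $D\subseteq\mathbb R^n$. Building on work of Lasserre [16] and Parrilo [18], Zuluaga, Vera and Peña [27] constructed sequences of LMI cones that converge to $P_{n,m}(D)$ when $D$ is $\mathbb R^n$ or a pointed semialgebraic cone. For pointed polyhedral $D$ they also constructed polyhedral sequences.

A basic question about such schemes is what accuracy costs. Fix $n$, $m$ and $D$. For $D=\mathbb R^n$ and $D=\mathbb R^n_+$, the bounds of Reznick [20] and of Powers and Reznick [19] show that the schemes in [27] reach accuracy $\epsilon$ with size polynomial in $1/\epsilon$. Sharper degree bounds are given in [2, 5]. Some cones, however, can be approximated exponentially faster. The second-order cone has polyhedral approximations of size $O(\log(1/\epsilon))$, by a theorem of Ben-Tal and Nemirovski [1], and the matrix logarithm has LMI approximations of a similar kind [7]. One may hope that a better construction would do the same for $P_{n,m}(D)$, at least in three or four variables.

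We show that in even degree this is impossible for $P_{n,m}(\mathbb R^n)$, unless the cone is already a cone of sums of squares. Outside Hilbert's cases the least size of an approximation lies between two powers of $1/\epsilon$. In those cases the scheme of [27] is therefore optimal up to a polynomial among all LMI schemes, and LMI approximations are at most polynomially smaller than polyhedral ones. We obtain the analogous classification for semialgebraic domains in even degree at least six, and for biquadratic forms and separable matrices.

The closest earlier results concern $\epsilon=0$. Scheiderer [23] proved that $P_{n,m}(\mathbb R^n)$ has no exact LMI description outside Hilbert's cases, and Fawzi [6] proved the corresponding theorem for separable matrices. These theorems give no rate. There are also quantitative lower bounds, beginning with Lee, Raghavendra and Steurer [17] and continued in [8, 10, 14, 28]. Their strength comes from letting the dimension grow. To our knowledge, no power of $1/\epsilon$ was known as a lower bound for ternary forms, for quaternary quartics, or for the smallest cones of separable matrices.

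We borrow the outline of [6, 23]. An LMI description writes every nonnegative form as a sum of squares of functions from one fixed space. If these functions are smooth near some point, Taylor expansion turns them into polynomials, which leads to a contradiction. For an approximate description the difficulty is that the functions may oscillate at all scales that the accuracy can detect.

We remove the oscillation by averaging along a line. One average gains half a derivative. This is the classical $L^2$ estimate for the Radon transform, and related estimates drive [11, 15]. Half a derivative is far too little for polynomials with quartic growth. Our main observation is that the gain can be repeated any number of times, along segments of increasing length, while the error is measured in a tube of essentially fixed width. We then apply this to a polynomial whose sum of squares representations on parallel lines cannot be chosen from a low-dimensional family.

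Section 2 gives the definitions and states Theorems 2 and 3, our main results. Section 3 proves the regularity theorem, and Section 4 derives a lower bound for two explicit families of polynomials. Sections 5 and 6 transfer this bound to forms over semialgebraic cones and to biquadratic forms. Section 7 treats the dual cones.

## 2 Preliminaries and main results

### 2.1 Cones of forms and the size of an approximation

We use the notation of [27]. The space of real forms of degree $m$ in $n$ variables is $H_{n,m}$, with the Euclidean inner product on coefficients. We put $\sigma^m(x)=(x^\alpha)_{|\alpha|=m}$, so that $\theta(x)=\langle\theta,\sigma^m(x)\rangle$. For a closed cone $D\subseteq \mathbb R^n$, not necessarily convex, the cone of positive semidefinite (psd) forms is
$$P_{n,m}(D)=\{\theta\in H_{n,m}:\theta(x)\ge0\text{ for all }x\in D\}.$$
We call $D$ *pointed* if some linear form is positive on $D\setminus\{0\}$. We write $\mathcal S^N_+$ for the real psd matrices of order $N$. Matrices carry the Frobenius norm.

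An *LMI cone of size $N$* in a Euclidean space $\mathcal E$ is a set
$$K=\{\theta\in\mathcal E:\exists\,\Phi\in\mathcal S^N_+\text{ such that }\mathcal L\theta=\mathcal T\Phi\},\tag{1}$$
where $\mathcal L$ and $\mathcal T$ are arbitrary linear maps. This format covers free auxiliary variables. It also covers several matrix blocks and linear inequalities, whose orders are added.

**Definition 1** Let $C\subseteq\mathcal E$ be a closed convex cone and $0<\epsilon\le1/2$. A cone $K$ is an *$\epsilon$-approximation* of $C$ if
$$\operatorname{dist}(\theta,K)\le\epsilon\|\theta\|\ \text{ for all }\theta\in C,\qquad \operatorname{dist}(\theta,C)\le\epsilon\|\theta\|\ \text{ for all }\theta\in K.$$
Let $\operatorname{size}(C,\epsilon)$ be the least size of an LMI cone that is an $\epsilon$-approximation of $C$.

Inner and outer approximations are both included. The conic hull of an $\epsilon$-net of the unit ball of $C$ gives the following bound.

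**Observation 1** *Every closed convex cone $C\subseteq \mathcal E$ has a polyhedral inner $\epsilon$-approximation of size at most $(3/\epsilon)^{\dim\mathcal E}$.*

The cones $P_{n,m}(\mathbb R^n)$ with an exact description are known [12, 23].

**Theorem 1 (Hilbert, Scheiderer)** *Let $m\geq 2$ be even. If $n\le2$, $m=2$, or $(n,m)=(3,4)$, then $P_{n,m}(\mathbb R^n)$ consists of sums of squares and is an LMI cone. Otherwise it is not an LMI cone.*

Throughout the paper $c=10^{-6}$. We call $C$ *hard to approximate* if there is $\epsilon_0=\epsilon_0(C)>0$ such that
$$\operatorname{size}(C,\epsilon)\ge\epsilon^{-c}\qquad\text{for all }0<\epsilon<\epsilon_0 .$$

**Theorem 2** *Let $D\subseteq\mathbb R^n$ be a closed semialgebraic cone, and assume that $m$ is even or $D$ is pointed. Then $P_{n,m}(D)$ is hard to approximate in each of the following cases:*

(i) *$\dim D\ge3$ and $m\ge6$;*

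(ii) *$\dim D\ge4$ and $m\ge4$.*

**Proof.** See Proposition 3 in Section 5. □

Here $\dim D$ is the dimension of $D$ as a semialgebraic set.

**Corollary 1** *Let $m\geq2$ be even.*

(i) *The cone $P_{n,m}(\mathbb R^n)$ is an LMI cone in Hilbert's cases and is hard to approximate in all others.*

(ii) *Let $m\ge6$ and let $D$ be a closed semialgebraic cone. Then $P_{n,m}(D)$ is an LMI cone if $\dim D\le2$ and is hard to approximate otherwise.*

**Proof.** For $D=\mathbb R^n$, the two cases of Theorem 2 cover the complement of Hilbert's cases. It remains to treat $\dim D\le2$. The image under $\sigma^m$ of the unit vectors of $D$ is then a compact semialgebraic set of dimension at most one. The convex hull of such a set is a projection of a spectrahedron [22]. Its dual cone $P_{n,m}(D)$ is therefore an LMI cone. □

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A self-adjoint matrix $A$ on $\mathbb F^p\otimes\mathbb F^q$ defines the biquadratic form $A[\xi,\zeta]=(\xi\otimes\zeta)^*A(\xi\otimes\zeta)$. Let $B^{\mathbb F}_{p,q}$ be the cone of those $A$ for which this form is nonnegative.

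**Theorem 3** *Let $2\le p\le q$. The cone $B^{\mathbb R}_{p,q}$ is hard to approximate if $p\ge3$, and $B^{\mathbb C}_{p,q}$ is hard to approximate if $pq>6$.*

**Proof.** See Proposition 4 in Section 6. □

In all remaining cases these are LMI cones, by the theorems of Calderón [3], Størmer [24] and Woronowicz [25].

### 2.2 Approximate factorizations

We use LMI descriptions only through the following variant of the factorization theorem of Yannakakis [26] and Gouveia, Parrilo and Thomas [9].

**Observation 2** *Suppose a closed convex cone $C\subseteq\mathcal E$ has an $\epsilon$-approximation of size $N$. Then there are psd matrices $\Phi_\theta$ for $\theta\in C$ and $\Psi_\omega$ for $\omega\in C^*$, of order $N+\dim\mathcal E+1$, such that*
$$|\operatorname{tr}(\Phi_\theta\Psi_\omega)-\langle\theta,\omega\rangle|\le4\epsilon\|\theta\|\|\omega\|.$$

**Proof.** By scaling it suffices to treat unit vectors. Let $K$ be the approximation, written as in (1). Let $\mathcal U$ be the cone of psd matrices of the form
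$$\Phi\oplus\begin{bmatrix}\tau I&\theta'\\ \theta'^{\mathrm T}&\tau\end{bmatrix},\qquad\mathcal L\theta'=\mathcal T\Phi .$$
The pairs $(\theta',\tau)$ that occur are those with $\theta'\in K$ and $\|\theta'\|\le\tau$. For a unit vector $\omega\in C^*$, the linear functional $\langle\theta',\omega\rangle+\epsilon\tau$ is therefore nonnegative on $\mathcal U$.

Restrict all matrices to the range of a relative interior point of $\mathcal U$. Then $\mathcal U$ is a linear section of a psd cone and contains a positive definite matrix. By conic duality the functional equals $\operatorname{tr}(\,\cdot\,\Psi_\omega)$ on $\mathcal U$ for some $\Psi_\omega\succeq0$.

For a unit vector $\theta\in C$, choose $\theta'\in K$ with $\|\theta'-\theta\|\le2\epsilon$. Let $\Phi_\theta$ be a member of $\mathcal U$ corresponding to $(\theta',2)$. □

## 3 Averages along a line

Fix integers $J,M\ge1$ and $B\ge k\ge2$, and put $d=6(J+2)k$. Let $\mathcal V$ be a vector space of dimension at most $M$ consisting of continuous real functions on $\mathbb Z\times\mathbb R$. Assume that these functions have a common period $\Pi>0$ in the second variable. No bound on their oscillation is assumed.

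A *block* is a finite set of consecutive integers. For a block $\Delta$, an affine function $\ell$ and $\gamma\ge0$, define the *tube*
$$T(\Delta,\ell,\gamma)=\{(x,y):x\in\Delta,\ |y-\ell(x)|\le\gamma\}.$$
For a probability measure $\nu$ on a tube, the *profile* of $g\in\mathcal V$ is
$$g_\nu(u)=\int g(x,y+u)\,d\nu(x,y).$$

Let $b,a_1,\dots,a_J$ be independent random variables. Here $b$ is uniform on $[-\Pi/2,\Pi/2]$, and each $a_i$ has density $1-|a|$ on $[-1,1]$. Define the random lines
$$\ell_i(x)=b+x\,(a_1B^{-1}+\dots+a_iB^{-i}),\qquad i=0,\dots,J.$$

### 3.1 Profiles are close to polynomials

**Proposition 1** *Let $\Delta$ be a block of length $B^J$. With probability at least $15/16$ there are a probability measure $\nu$ on $T(\Delta,\ell_J,(J+1)/B)$ and a linear map $g\mapsto p_g$, from $\mathcal V$ to the polynomials of degree at most $d$, such that*
$$\max_{|u|\le1}|g_\nu(u)-p_g(u)|\le\eta\max_{T(\Delta,\ell_J,2J+2)}|g|\qquad\text{for all }g\in\mathcal V.$$
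*Here $\eta=C_J\sqrt B\,(M/\sqrt k)^J$, and $C_J$ depends only on $J$.*

The estimate holds for all $g$ at once, so $g$ may depend on the line. Its right-hand side ignores the size of $g$ away from the line.

**Proof.** Put $\beta=2^{-J-4}$ and, for $i=0,\dots,J$,
$$I_i=[-(J+2-i),\,J+2-i],\qquad\eta_i=\sqrt{2J+4}\,\Big(\frac{6M}{\beta\sqrt k}\Big)^i .$$
Let $\delta_i(f)$ be the distance in $L^2(I_i)$ from $f$ to the polynomials of degree at most $d$. Call a line $\ell$ *$i$-regular* over a block $\Delta$ of length $B^i$ if some probability measure $\nu$ on $T(\Delta,\ell,i/B)$ satisfies
$$\delta_i(g_\nu)\le\eta_i\max_{T(\Delta,\ell,J+2+i)}|g|\qquad\text{for all }g\in\mathcal V.\tag{2}$$
By continuity and weak compactness of probability measures, this is a closed condition on $\ell$.

**Claim.** For every block $\Delta$ of length $B^i$, the line $\ell_i$ fails to be $i$-regular over $\Delta$ with probability at most $(2^i-1)\beta$.

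We prove the claim by induction on $i$, for all spaces $\mathcal V$ simultaneously. For $i=0$ the point mass on the line satisfies (2). Let $i\ge1$. A horizontal translation adds a multiple of the slope to $b$, which does not change the law of the line modulo $\Pi$. So we may assume $\Delta=\{0,\dots,B^i-1\}$.

Split $\Delta$ into consecutive blocks $\Delta_0,\dots,\Delta_{B-1}$ of length $B^{i-1}$. Let $\mathcal G$ be the set of $j$ for which $\ell_{i-1}$ is $(i-1)$-regular over $\Delta_j$. By induction and Markov's inequality, $|\mathcal G|\ge B/2$ except with probability $(2^i-2)\beta$. Fix $\ell_{i-1}$ with $|\mathcal G|\geq B/2$, and choose a measure $\nu_j$ witnessing regularity for each $j\in\mathcal G$. It suffices to show that $\ell_i$ is $i$-regular with probability at least $1-\beta$ over $a_i$.

Shift $\nu_j$ vertically by $a_ij/B$, and let $\nu$ be the average of the shifted measures. For $x\in\Delta_j$ we have $|x/B^i-j/B|\le1/B$. Hence $\nu$ is supported on $T(\Delta,\ell_i,i/B)$, and
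$$g_\nu(u)=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}g_{\nu_j}(u+a_ij/B).$$
Let $\|g\|_*$ be the maximum of $|g|$ on $T(\Delta,\ell_{i-1},J+1+i)$. This tube does not depend on $a_i$, and it is contained in $T(\Delta,\ell_i,J+2+i)$.

First fix $g\in\mathcal V$. On $I_{i-1}$ write $g_{\nu_j}=p_j+h_j$, where $p_j$ is a polynomial of degree at most $d$ and $\|h_j\|_2\le\eta_{i-1}\|g\|_*$. Extend $h_j$ by zero to $\mathbb R$. On $I_i$ the profile $g_\nu$ differs by a polynomial of degree at most $d$ from
$$h(u)=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}h_j(u+a_ij/B).$$
Using the unitary Fourier transform, split $h=h_{\rm low}+h_{\rm high}$ according to whether the frequency satisfies $|\lambda|\le k$ or $|\lambda|>k$.

The characteristic function of $a_i$ is $\chi(v)=(2\sin(v/2)/v)^2\le\min(1,4/v^2)$. Comparison with an integral gives $\sum_{j\in\mathbb Z}\chi(\lambda j/B)\le1+8B/|\lambda|$. Thus for $|\lambda|>k$,
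$$\mathbb E|\hat h(\lambda)|^2\le\frac1{|\mathcal G|^2}\sum_{j,j'\in\mathcal G}|\hat h_j(\lambda)||\hat h_{j'}(\lambda)|\,\chi\Big(\frac{\lambda(j-j')}B\Big)\le\frac{1+8B/k}{|\mathcal G|^2}\sum_{j\in\mathcal G}|\hat h_j(\lambda)|^2 .$$
Since $(1+8B/k)/|\mathcal G|\le18/k$, Plancherel's theorem yields
$$\mathbb E\|h_{\rm high}\|_2^2\le\frac{18}k\,\eta_{i-1}^2\|g\|_*^2 .$$

For $|\lambda|\le k$ and $u\in I_i$ we have $|\lambda u|\le d/6$. So $e^{\mathrm i\lambda u}$ differs from its Taylor polynomial of degree $d-1$ by at most $(d/6)^d/d!\le2^{-d}$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\delta_i(h_{\rm low})\le\sqrt{(2J+4)k}\;2^{-d}\|h\|_2\le k^{-1/2}\eta_{i-1}\|g\|_* .$$
Adding the two estimates, we obtain
$$\mathbb E\,\delta_i(g_\nu)\le6k^{-1/2}\eta_{i-1}\|g\|_*.\tag{3}$$

We now make this uniform in $g$. The seminorm $g\mapsto\delta_i(g_\nu)$ vanishes whenever $\|g\|_*=0$. Choose an Auerbach basis $g^1,\dots,g^{M'}$, with $M'\le M$, of $\mathcal V$ modulo the kernel of $\|\cdot\|_*$. This means that $\|g^\alpha\|_*=1$ and that the coordinates of every $g$ are at most $\|g\|_*$ in absolute value. The basis does not depend on $a_i$, and
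$$\delta_i(g_\nu)\le\|g\|_*\sum_\alpha\delta_i(g^\alpha_\nu)\qquad\text{for all }g\in \mathcal V.$$
By (3) and Markov's inequality, the sum is at most $\eta_i$ with probability at least $1-\beta$. This proves (2), and the claim follows.

For $i=J$ the claim gives (2) on $I_J=[-2,2]$ with probability at least $15/16$. Let $\tilde p_g$ be the orthogonal projection of $g_\nu$ in $L^2(I_J)$ onto the polynomials of degree at most $d$, and put $p_g(u)=B\int_0^{1/B}\tilde p_g(u+v)\,dv$. Replace $\nu$ by the average of its vertical shifts by $v\in[0,1/B]$. The Cauchy–Schwarz inequality turns (2) into the stated bound with $\eta=\sqrt B\,\eta_J$. □

### 3.2 Profiles of psd matrices

We use the matrix Fejér–Riesz theorem [21]. It states that a matrix trigonometric polynomial of degree at most $d$ that is psd for all real $\varphi$ equals $U(\varphi)U(\varphi)^*$, for some complex matrix trigonometric polynomial $U$ of degree at most $d$.

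**Corollary 2** *Let $\Psi:\mathbb Z\times\mathbb R\to\mathcal S^N_+$ be continuous with period $\Pi$ in the second variable, where $N^2\le M$. Let $\Delta$ be a block of length $B^J$. With probability at least $15/16$ there are a probability measure $\nu$ on $T(\Delta,\ell_J,(J+1)/B)$ and a matrix trigonometric polynomial $U$ of degree at most $d$ with the following property. For every $\Phi\in\mathcal S^N_+$ and $\varphi\in\mathbb R$, the function $g=\operatorname{tr}(\Phi\Psi)$ satisfies*
$$\Big|\,\|\Phi^{1/2}U(\varphi)\|^2-g_\nu(\sin\varphi)\Big|\le(N+1)\,\eta\max_{T(\Delta,\ell_J,2J+2)}g .$$

**Proof.** Apply Proposition 1 to the span of the entries of $\Psi$, and write $T=T(\Delta,\ell_J,2J+2)$. Applying the map $g\mapsto p_g$ entrywise gives a symmetric matrix polynomial $S(u)$.

We claim that some $\Psi_0\in\operatorname{conv}\Psi(T)$ satisfies $\Psi(z)\preceq N\Psi_0$ for all $z\in T$. Following Kiefer and Wolfowitz [13], restrict to the sum of the ranges of these matrices and maximize the determinant over $\operatorname{conv}\Psi(T)$. At a maximizer $\Psi_0$, first-order optimality gives $\operatorname{tr}(\Psi_0^{-1}\Psi(z))\le N$, which proves the claim.

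For $v\in\mathbb R^N$ the function $v^{\mathrm T}\Psi v$ has a nonnegative profile. Hence $v^{\mathrm T}S(u)v\ge-\eta N\,v^{\mathrm T}\Psi_0v$ for $|u|\le1$. We may therefore write
$$S(\sin\varphi)+\eta N\Psi_0=U(\varphi)U(\varphi)^* .$$
Take the inner product with $\Phi$, and use $0\le\operatorname{tr}(\Phi\Psi_0)\le\max_Tg$. □

## 4 Psd polynomials in two variables

### 4.1 Two polynomials and a rank bound

For $\mu\in\{3,4\}$ let
$$F_\mu(x,y)=(y^2-x^\mu)^2+x^2+y+2 .$$

**Observation 3** *The polynomial $F_3$ is nonnegative on $\mathbb R^2$. Moreover, for all $u,v,y,z\in\mathbb C$,*
$$|y^2-z^2|^2+|z-uv|^2+\tfrac12(|u|^2+|v|^2)+\operatorname{Re}y+2\ge0.\tag{4}$$
*Taking $u=v=x$ and $z=x^2$ shows that $F_4$ is nonnegative on $\mathbb R^2$.*

**Proof.** If $|y|\le x^2+2$, then clearly $F_3\ge0$. Otherwise $|y|\geq 2$ and $|x|^3\le(x^4+x^2)/2\le y^2/2$. Hence $F_3\ge y^4/4-|y|\ge0$.

The second and third terms of (4) add up to at least $|z-uv|-\frac14+|uv|\ge|z|-\frac14$. This settles the case $|y|\le|z|+1$. Otherwise $|y^2-z^2|\ge|y|\ge1$, and the first term is at least $|y|$. □

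Here is the reason for this choice of polynomials. For fixed $x$, write $F_\mu(x,\cdot)$ as a sum of squares of quadratics in $y$, and let $\kappa(x)$ be the sum of the squares of their linear coefficients. Since $F_\mu(0,1)\ne F_\mu(0,-1)$, the number $\kappa(0)$ is bounded away from zero. Evaluating at $y=\pm x^{\mu/2}$ shows that $\kappa(x)=O(1/x)$ as $x\to+\infty$. The next lemma shows that translates of such functions span a large space, provided they grow at most polynomially. Its proof is a standard determinant argument.

**Lemma 1** *Let $Z$ be a real $q\times q$ matrix whose rows have norm at most $\Lambda$. Suppose $|Z_{ii}|\ge\alpha>0$ and $\sum_{j>i}Z_{ij}^2\le1$ for all $i$. Then*
$$(1+\alpha^2/2)^q\le(1+\Lambda^2)^{\operatorname{rank}Z}.$$

**Proof.** On the row space of $Z$ consider the positive definite quadratic forms
$$Q_i(z)=\Lambda^{-2}\|z\|^2+\sum_{j\ge i}z_j^2,\qquad i=1,\dots,q+1 .$$
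We have $Q_i\ge Q_{i+1}$. At the $i$-th row of $Z$ we have $Q_{i+1}\le2$ and $Q_i\ge Q_{i+1}+\alpha^2$. Hence $\det Q_i\ge(1+\alpha^2/2)\det Q_{i+1}$. Multiply these inequalities and use $Q_1=(1+\Lambda^2)Q_{q+1}$. □

### 4.2 The lower bound

**Proposition 2** *Let $\mu\in\{3,4\}$ and let $L$ be sufficiently large. Suppose matrices $\Phi(s,a,b),\Psi(x,y)\in\mathcal S^N_+$ satisfy*
$$\big|\operatorname{tr}\big(\Phi(s,a,b)\Psi(x,y)\big)-F_\mu(x-s,\,y-ax-b)\big|\le\tfrac1{10}\tag{5}$$
*for all $s,a,b,x,y\in[-L,L]$. Then $N\ge L^{1/11000}$.*

**Proof.** Suppose not, and let $t=\lceil L^{1/11000}\rceil$, so that $N\le t$. Put
$$M=t^2,\quad R=t^3,\quad k=t^6,\quad W=t^{37},\quad B=t^{59},\quad J=180,\quad\rho=t^{-22}B^{-J}.$$
All implied constants in this proof are absolute. In the notation of Section 3, $d=O(t^6)$ and $\eta=O(t^{-150})$. Also $B^{J+2}=t^{10738}\le L$.

Replace each $\Psi(x,\cdot)$ by its piecewise linear interpolant on a fine grid. It stays psd. By uniform continuity of the polynomial in (5), that inequality still holds with $1/5$ in place of $1/10$. Extend $\Psi(x,\cdot)$ by reflection to a continuous function of period $4L$, and put $\Psi=0$ for $|x|>L$.

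*Step 1: choice of a line.* Apply Corollary 2 to the function $(x',y')\mapsto\Psi(\rho x',Wy')$ and to the $R$ blocks of length $B^J$ that start at the integers $j/\rho$, $j=1,\dots,R$. Use the same random line for all of them. In the original coordinates this line is $y=ax+b$, where $b$ is uniform on $[-2L,2L]$ and
$$|a|\le W/\rho=B^{J+1}\le L/B .$$
The conclusion of the corollary fails for more than half of the blocks with probability at most $1/8$. The event $|b|\le L/2$ has probability $1/4$. So we can fix a line with $|b|\le L/2$ and a set $\mathcal J\subseteq\{1,\dots,R\}$ of at least $R/2$ indices for which the conclusion holds.

For $j\in\mathcal J$ let $\nu_j$ and $U_j$ be the resulting measure and trigonometric polynomial. In the original coordinates the wide tube is contained in
$$T_j=\{(x,y):j\le x\le j+t^{-22},\ |y-ax-b|\le(2J+2)W\}\subseteq[-L,L]^2.$$
The measure $\nu_j$ is supported on the part of $T_j$ where $|y-ax-b|=O(t^{-22})$.

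*Step 2: sums of squares on vertical segments.* For $i,j\in\mathcal J$ put
$$G_{ij}(\varphi)=\Phi(i,a,b)^{1/2}\,U_j(\varphi),\qquad g_i=\operatorname{tr}\big(\Phi(i,a,b)\Psi\big).$$
By (5), $g_i=O(W^4)$ on $T_j$. The error in Corollary 2 is therefore $O(t\cdot t^{-150}\cdot t^{148})$, and
$$\|G_{ij}(\varphi)\|^2=\int g_i(x,\,y+W\sin\varphi)\,d\nu_j(x,y)+O(1/t).$$
In particular,
$$\|G_{ij}(\varphi)\|=O(W^2)\qquad\text{for all }\varphi\in\mathbb R.\tag{6}$$
On the region $|x|\le R+1$, $|y|\le R^2+1$, the gradient of $F_\mu$ is $O(R^7)=O(t^{21})$. In the coordinates $(x,\,y-ax-b)$ the measure $\nu_j$ is concentrated within $O(t^{-22})$ of $(j,0)$. It follows that
$$\Big|\,\|G_{ij}(\varphi)\|^2-F_\mu(j-i,\,W\sin\varphi)\Big|\le\tfrac15+O(1/t)\le\tfrac12\qquad\text{if }|W\sin\varphi|\le R^2.\tag{7}$$

*Step 3: the linear coefficients.* Define
$$\kappa_{ij}=W^{-2}\|G_{ij}'(0)\|^2=W^{-2}\operatorname{tr}\big(\Phi(i,a,b)\,U_j'(0)U_j'(0)^*\big).$$
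The second expression shows that the matrix $\kappa=(\kappa_{ij})_{i,j\in\mathcal J}$ has rank at most $N^2$.

By Bernstein's inequality, differentiating a trigonometric polynomial of degree at most $d$ multiplies its maximum norm by at most $d$. This holds for vector values too, as one sees by composing with linear functionals. With (6) it gives $\kappa_{ij}=O(d^2W^2)=O(t^{86})$ and $\|G_{ij}'''\|=O(d^3W^2)$.

For $1\le y\le R^2$ let $\varphi=\arcsin(y/W)$, so that $y\le W\varphi\le2y$. Taylor's formula yields
$$\|G_{ij}(\varphi)-G_{ij}(-\varphi)\|=2W\varphi\sqrt{\kappa_{ij}}+O(\varphi^3d^3W^2).\tag{8}$$
The error term is $O(R^6d^3/W)=O(1/t)$.

Let $j=i$ and $y=1$. Since $F_\mu(0,1)=4$ and $F_\mu(0,-1)=2$, inequality (7) shows that the left side of (8) is at least $\sqrt{3.5}-\sqrt{2.5}>0.28$. Hence
$$\kappa_{ii}\ge1/256 .$$

Now let $x=j-i\ge1$ and $y=x^{\mu/2}$, so that $x^{3/2}\le y\le x^2$. Then $F_\mu(x,\pm y)\le4x^2$. By (7) the left side of (8) is at most $2\sqrt{4.5}\,x$. Hence $2x^{3/2}\sqrt{\kappa_{ij}}\le4.4x$, and
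$$0\le\kappa_{ij}\le\frac5{j-i}\qquad\text{for }j>i .$$

*Step 4: conclusion.* Since $25\pi^2/6<49$, Lemma 1 applies to $Z=\kappa/7$ with $\alpha=1/1792$ and $\Lambda=O(t^{88})$. It gives
$$t^3/2\le|\mathcal J|=O(N^2\log t)=O(t^2\log t).$$
This is false for large $t$. □

**Remark 1** Step 2 needs the error $\eta$ to beat the growth $W^4$, while Step 3 needs $W$ to be much larger than $d$. A single average gains only about $d^{-1/2}$ and cannot meet both requirements. The iteration in Proposition 1 is what makes the argument work in two variables.

The remaining sections use Proposition 2 in the following form.

**Corollary 3** *Let $C$ be a closed convex cone and $\mu\in\{3,4\}$. Suppose that for every sufficiently large $L$ there are $\theta(s,a,b)\in C$ and $\omega(x,y)\in C^*$ such that, for all $s,a,b,x,y\in[-L,L]$,*
$$\|\theta(s,a,b)\|\,\|\omega(x,y)\|\le L^{80},\qquad\big|\langle\theta(s,a,b),\omega(x,y)\rangle-F_\mu(x-s,\,y-ax-b)\big|\le\tfrac1{20}.$$
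*Then both $C$ and $C^*$ are hard to approximate.*

**Proof.** Let $\epsilon$ be small and put $L=(80\epsilon)^{-1/80}$. Apply Observation 2 to an $\epsilon$-approximation of size $N$ of either cone. Since $4\epsilon L^{80}=1/20$, we obtain (5) with matrices of order $N+\dim\mathcal E+1$. Thus
$$N+\dim\mathcal E+1\ge(80\epsilon)^{-1/880000},$$
which implies $N\ge\epsilon^{-c}$ for small $\epsilon$. □

## 5 Psd forms over semialgebraic cones

The polynomial $F_3$ is a sextic. To reach degree four we use $F_4$ and one more variable. By (4), the quartic
$$\Theta(x,y,z)=(y^2-z^2)^2+(z-x^2)^2+x^2+y+2$$
is nonnegative on $\mathbb R^3$. So is the quartic
$$\Theta_{s,a,b}(x,y,z)=\Theta(x-s,\ y-ax-b,\ z-2sx+s^2),$$
and it satisfies
$$\Theta_{s,a,b}(x,y,x^2)=F_4(x-s,\,y-ax-b).\tag{9}$$

**Proposition 3** *Under the hypotheses of Theorem 2, both $P_{n,m}(D)$ and its dual are hard to approximate.*

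**Proof.** Let $(p,m_0)=(2,6)$ in case (i) and $(p,m_0)=(3,4)$ in case (ii). Choose a linear form $l_0$ such that the slice $D\cap\{l_0=1\}$ has dimension at least $p$. If $m$ is even, one of the forms $\pm x_i$ will do. If $m$ is odd, take $l_0$ positive on $D\setminus\{0\}$. In both cases $l_0^{m-m_0}\ge0$ on $D$.

The slice contains a smooth manifold of dimension $p$. Choose linear forms $l_1,\dots,l_p$ that are local coordinates at one of its points. After subtracting multiples of $l_0$ and rescaling, $(l_1,\dots,l_p)$ maps a bounded subset $D_0$ of the slice onto $[-1,1]^p$.

For a nonnegative polynomial $f$ on $\mathbb R^p$ of degree at most $m_0$, the form
$$\theta_f=l_0^{m}\,f(l_1/l_0,\dots,l_p/l_0)$$
belongs to $P_{n,m}(D)$. Its norm is at most a constant times the norm of the coefficient vector of $f$.

In case (i) let $\theta(s,a,b)=\theta_f$ with
$$f(u_1,u_2)=F_3(Lu_1-s,\ Lu_2-aLu_1-b).$$
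Let $\omega(x,y)=\sigma^m(v)$, where $v\in D_0$ lies over $(x/L,\,y/L)$.

In case (ii) use $f(u_1,u_2,u_3)=\Theta_{s,a,b}(Lu_1,Lu_2,L^2u_3)$ and a point $v\in D_0$ over $(x/L,\,y/L,\,x^2/L^2)$.

In both cases $\|\theta\|=O(L^8)$ and $\|\omega\|=O(1)$. Moreover $\langle\theta,\omega\rangle=F_\mu(x-s,y-ax-b)$, with $\mu=3$ in case (i) and, by (9), with $\mu=4$ in case (ii). Corollary 3 applies. □

**Example 1 (Copositive forms)** Theorem 2 covers $P_{n,m}(\mathbb R^n_+)$ for $n=3$, $m\ge6$ and for $n,m\ge4$. The polyhedral cones $C^r_{n,m}(\mathbb R^n_+)$ of [27] have size $O(r^{n-1})$ and, by [19], accuracy $O(1/r)$. In these cases any sequence of LMI cones of size polynomial in $r$ has error at least a negative power of $r$, for large $r$. In particular, no such sequence converges geometrically.

## 6 Biquadratic forms

**Proposition 4** *In the cases listed in Theorem 3, both $B^{\mathbb F}_{p,q}$ and its dual are hard to approximate.*

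**Proof.** We verify the hypothesis of Corollary 3 with $\mu=4$ and with $\omega$ of the form $(\xi\otimes\zeta)(\xi\otimes\zeta)^*$. Padding with zeros reduces the task to $(p,q)=(3,3)$ over both fields and $(p,q)=(2,4)$ over $\mathbb C$.

*The case $(3,3)$.* We use a biquadratic counterpart of $\Theta$, in the spirit of Choi and Lam [4]. Index coordinates from zero, and put $Y=\frac12(\xi_0\zeta_2+\xi_2\zeta_0)$ and $Z=\frac12(\xi_0\zeta_2-\xi_2\zeta_0)$. Let $A$ be a real symmetric matrix with
$$A[\xi,\zeta]=|\xi_2\zeta_2|^2+|Z-\xi_1\zeta_1|^2+\tfrac12\big(|\xi_1\zeta_0|^2+|\xi_0\zeta_1|^2\big)+\operatorname{Re}\big(Y\,\overline{\xi_0\zeta_0}\big)+2|\xi_0\zeta_0|^2 .$$
When $\xi_0=\zeta_0=1$ we have $\xi_2\zeta_2=Y^2-Z^2$, so the form is nonnegative by (4). By homogeneity and continuity it is nonnegative everywhere.

At the vectors
$$\xi(x,y)=(1,\,x,\,y-x^2),\qquad\zeta(x,y)=(1,\,x,\,y+x^2)$$
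the form takes the value $F_4(x,y)$. The substitution $(x,y)\mapsto(x-s,\,y-ax-b)$ multiplies these two vectors by real matrices $S_1$ and $S_2$ that depend only on $s,a,b$ and have entries $O(L^2)$. Take $\theta(s,a,b)=(S_1\otimes S_2)^{\mathrm T}A(S_1\otimes S_2)$. The pairing with $\omega(x,y)$ equals $F_4(x-s,y-ax-b)$, and both norms are $O(L^8)$.

*The case $(2,4)$.* For $w\in\mathbb C$ let
$$f(w)=\Theta_{s,a,b}\big(\operatorname{Re}w,\ L^5\operatorname{Im}w,\ |w|^2\big)\ge0 .$$
This polynomial has degree at most four in each of $w$ and $\bar w$. Its coefficients form a Hermitian $5\times5$ matrix of norm $O(L^{28})$.

Let $w=x+\mathrm iL^{-5}y$ with $|x|,|y|\le L$. Then $0\le|w|^2-x^2\le L^{-8}$, and $\partial_z\Theta_{s,a,b}(x,y,z)=O(L^6)$ for $|z|\le2L^2$. By (9),
$$f(w)=F_4(x-s,\,y-ax-b)+O(L^{-2}).\tag{10}$$

Let $A_0[\xi,\zeta]$ be the Hermitian form given by the coefficient matrix of $f$, evaluated at
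$$(\xi_0\zeta_0,\ \xi_0\zeta_1,\ \xi_0\zeta_2,\ \xi_0\zeta_3,\ \xi_1\zeta_3).$$
At $\xi=(1,w)$ and $\zeta=(1,w,w^2,w^3)$ it equals $f(w)$. To make it nonnegative everywhere, we add multiples of the identity and of
$$\Omega[\xi,\zeta]=\sum_{i=0}^2|\xi_0\zeta_{i+1}-\xi_1\zeta_i|^2 .$$

For a unit vector $\xi$, the kernel of $\Omega[\xi,\cdot]$ is spanned by $(\xi_0^3,\xi_0^2\xi_1,\xi_0\xi_1^2,\xi_1^3)$. On this kernel $A_0[\xi,\cdot]\ge0$, because $f\ge0$. Write $\zeta=\zeta'+\zeta''$ with $\zeta'$ in the kernel and $\zeta''$ orthogonal to it. By compactness, $\Omega[\xi,\zeta]\ge\gamma\|\zeta''\|^2$ for an absolute constant $\gamma>0$. With $\Lambda=\|A_0\|=O(L^{28})$ we have
$$A_0[\xi,\zeta]\ge-2\Lambda\|\zeta'\|\|\zeta''\|-\Lambda\|\zeta''\|^2\ge-L^{-9}\|\zeta\|^2-(L^9\Lambda^2+\Lambda)\|\zeta''\|^2 .$$
Therefore
$$\theta(s,a,b)=A_0+L^{-9}I+\gamma^{-1}(L^9\Lambda^2+\Lambda)\,\Omega$$
belongs to $B^{\mathbb C}_{2,4}$ and has norm $O(L^{65})$.

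Define $\omega(x,y)$ from $\xi=(1,w)$ and $\zeta=(1,w,w^2,w^3)$, with $w=x+\mathrm iL^{-5}y$. Its norm is $O(L^8)$, and $\Omega[\xi,\zeta]=0$. Hence $\langle\theta,\omega\rangle=f(w)+O(1/L)$. By (10), Corollary 3 applies. □

## 7 Cones of moments

The dual of $P_{n,m}(D)$ is the closure of the cone $M_{n,m}(D)$ of moment vectors of order $m$ of measures supported in $D$; see [27, Section 7]. The dual of $B^{\mathbb C}_{p,q}$ is the cone of separable matrices
$$\operatorname{Sep}_{p,q}=\operatorname{conv}\{\xi\xi^*\otimes\zeta\zeta^*:\xi\in\mathbb C^p,\ \zeta\in\mathbb C^q\}.$$
Propositions 3 and 4 apply to these duals. Since the dual of an LMI cone is an LMI cone (cf. [9]), the classifications carry over.

**Corollary 4**

(i) *Under the hypotheses of Theorem 2, the cone $\overline{M_{n,m}(D)}$ is hard to approximate. Both parts of Corollary 1 hold with $\overline{M_{n,m}}$ in place of $P_{n,m}$.*

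(ii) *Let $p,q\ge2$. Then $\operatorname{Sep}_{p,q}$ is an LMI cone if $pq\le6$ and is hard to approximate otherwise.*

An exact LMI description is an $\epsilon$-approximation for every $\epsilon$. So these results also imply the non-representability theorems of [23] for $P_{n,m}(\mathbb R^n)$ and of [6] for $\operatorname{Sep}_{p,q}$, which were not used in the proofs.

**Remark 2** The bounds concern a single LMI cone that serves all forms at once, as in the schemes of [27]. They do not restrict algorithms that adapt the relaxation to the form being tested. We have not optimized the constant $c$, and we do not determine the true exponent for any of these cones. Theorem 2 also says nothing about degrees $m\le3$, and so nothing about copositive matrices.
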